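\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\given}{\,|\,}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\gr}{\mathsf{G}}
\newcommand{\grH}{\mathsf{H}}
\newcommand{\grD}{\mathsf{D}}
\newcommand{\grK}{\mathsf{K}}
\newcommand{\grM}{\mathsf{M}}
\newcommand{\edg}{\mathsf{E}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\out}{\widehat{\gr}}
\DeclareMathOperator{\pa}{pa}
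\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\nb}{nb}
\DeclareMathOperator{\odds}{PR}

\title{A short proof of consistency for nonparametric\\ greedy equivalence search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy equivalence search (GES) is a standard method for learning a directed acyclic graph from data. The main theorem of Aragam (2024) states that GES, run on posterior odds under Dirichlet process mixture priors, is consistent for every faithful distribution with positive Lipschitz conditional densities. We give a short, self-contained proof for the same distributions, algorithm and mixture priors. Its statistical part is a first-moment bound on the marginal likelihood, which needs no tests, entropy bounds or separation condition. Its graphical part is a half-page sorting argument that replaces Chickering's proof of Meek's conjecture. One ingredient of the original statement has to be corrected: we show by a counterexample that the theorem is false for the prior on graphs as printed. Replacing a sum by a product in the definition of that prior repairs it, and our proof covers this choice among others.
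\end{abstract}

\section{Introduction}
\label{sec:intro}

A directed acyclic graph (DAG) summarizes the conditional independences of a random vector, and structure learning is the task of recovering such a graph from a sample. Greedy equivalence search (GES) does this by adding edges while the fit improves and then deleting edges while the fit improves. It was introduced by \citet{meek1997} and proved consistent for regular parametric models by \citet{chickering2002}. \citet{aragam2024} formulated a nonparametric version, in which two graphs are compared through their posterior odds. The purpose of this paper is to give an elementary proof that this version is consistent.

The setting is as follows. We observe $n$ independent copies of $(X_1,\ldots,X_d)$, drawn from a fixed distribution $P^*$ on $[0,1]^d$ whose density factors over a DAG $\gr^*$:
\begin{align}
\label{eq:model}
p^*(x)=\prod_{j=1}^d f_j^*(x_j\given x_{\pa_{\gr^*}(j)}).
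\end{align}
The factors are positive and Lipschitz, and otherwise arbitrary. Each candidate conditional density receives a Dirichlet process mixture prior, and each DAG receives a prior weight that depends on $n$. Theorem~5.1 of \citet{aragam2024} states that if $P^*$ is faithful to $\gr^*$, then GES returns a graph equivalent to $\gr^*$ with probability tending to one.

The route taken there has several layers. Chickering's theory is transferred from scores to tests, the posterior odds test is shown to be decomposable, and its local consistency is deduced from a global consistency theorem. That theorem draws on the theory of nonparametric Bayesian model selection and assumes a separation condition. We use two facts instead. First, the log marginal likelihood of any DAG, correct or not, is close to the log likelihood of the projection of $p^*$ onto that DAG. Second, a correct DAG that is not minimal has a correct neighbour with one edge fewer. Both have short direct proofs.

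\subsection{Related work}

The closest work is \citet{aragam2024}, to which the problem, the algorithm and the Bayesian model are due. The two-phase analysis of GES comes from \citet{meek1997} and \citet{chickering2002}. \citet{chickeringmeek2002} showed that the composition property can stand in for faithfulness if one asks only for a minimal model, and we follow them.

These analyses rest on Meek's conjecture, which is Theorem~4 of \citet{chickering2002}. Our Lemma~\ref{lem:delete} is a known consequence of it, and only the proof is ours. A second proof of the conjecture was given by \citet{pena2011}, who corrected sorting procedures of \citet{matzkevich1993}. Those procedures start from the sparser graph and sort its vertices towards a fixed target order by adjacent swaps. We also use adjacent swaps, but we start from the denser graph and sort towards the ancestral partial order of the sparser one. Each step can then be checked in a single moral graph. Searches over vertex orders are also studied by \citet{solus2021} and \citet{lam2022}, whose correctness proofs invoke Chickering's theorem.

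On the statistical side, the use of Jensen's inequality to bound a marginal likelihood from below is due to Barron \citep[see][]{barron1998}. Prior mass bounds for Gaussian mixtures are usually obtained by perturbing a finite mixture, as in \citet{shen2013} and \citet{norets2017}. We do the same with atoms on a lattice. Penalties that exceed the stochastic error but are $o(n)$ are classical in model selection \citep{nishii1988}. Our counterexample hides a dependence in random signs shared by two conditional densities. This device appears in \citet{robins2009}, and related constructions underlie the hardness of conditional independence testing \citep{shah2020,neykov2021}.

\subsection{Overview}

The graphical fact is Lemma~\ref{lem:delete}, the statistical fact is Proposition~\ref{prop:evidence}, and the consistency result is Theorem~\ref{thm:main}. Appendices~\ref{app:graph}--\ref{app:main} contain the entire proof, including the prior mass bound. From the theory of graphical models it uses only the textbook statements in Fact~\ref{fact:basic}.

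Theorem~\ref{thm:main} departs from the original statement in its prior on graphs. It allows any prior satisfying condition~\ref{cond:prior} below, and the prior printed in \citet{aragam2024} need not satisfy this condition. Some departure is unavoidable: Proposition~\ref{prop:counter} shows that GES can be inconsistent under the printed prior when all the original hypotheses hold. The counterexample is proved in Appendix~\ref{app:counter} and plays no role in the consistency proof.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation}
The vertex set is $\{1,\ldots,d\}$ with $d\ge2$, and unions are written by juxtaposition. The data are $X=(X^{(1)},\ldots,X^{(n)})$. For a density $p$, we write $p_A$ for its marginals and $p(x_j\given x_S)$ for its conditionals. The $N(0,\sigma^2I)$ density is $\varphi_\sigma$. For functions, $\|\cdot\|_\infty$ is the supremum over the unit cube. The positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences.

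\subsection{Graphical models}

Let $\ind(\gr)$ be the set of $d$-separations of a DAG $\gr$, and $\ind(P)$ the set of conditional independences of $P$. We call $\gr$ an \emph{I-map} of $P$ if $\ind(\gr)\subseteq\ind(P)$, and a \emph{perfect map} if equality holds. An I-map $\gr$ is \emph{inclusion-minimal} if no I-map $\grD$ has $\ind(\gr)\subsetneq\ind(\grD)$. We write $\gr\sim\gr'$ if $\ind(\gr)=\ind(\gr')$. The set $\nb_+(\gr)$ consists of the DAGs obtained by adding one edge to some $\gr'\sim\gr$, and $\nb_-(\gr)$ of those obtained by deleting one.

Given an order of the vertices, $\pre(j)$ is the set of vertices before $j$. The set $\An(A)$ consists of $A$ and its ancestors. The \emph{moral graph} of a DAG is formed by joining any two vertices with a common child and dropping directions. An edge $k\to j$ is \emph{covered} if $\pa(j)=\pa(k)\cup\{k\}$. The \emph{projection} of a positive density $p$ onto $\gr$ is the density
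\[
p_\gr(x)=\prod_{j=1}^d p(x_j\given x_{\pa_\gr(j)}).
\]

\begin{fact}[\citealp{pearl1988,lauritzen1996,chickering1995}]
\label{fact:basic}
\leavevmode
\begin{enumerate}[(a)]
\item $A$ and $B$ are $d$-separated by $S$ if and only if $S$ separates them in the moral graph of the subgraph induced on $\An(ABS)$.
\item Let $\ind$ be $\ind(P)$ for a distribution $P$, or $\ind(\grD)$ for a DAG $\grD$. Fix a topological order of $\gr$. Then $\ind(\gr)\subseteq\ind$ if and only if $j\indep\pre(j)\setminus\pa_\gr(j)\given\pa_\gr(j)$ holds in $\ind$ for every $j$. If $P$ has a positive density $p$, then $\gr$ is an I-map of $P$ if and only if $p=p_\gr$.
\item Equivalent DAGs have the same adjacencies. Reversing a covered edge gives an equivalent DAG.
\end{enumerate}
\end{fact}

A distribution satisfies \emph{composition} if $A\indep B\given S$ and $A\indep B'\given S$ together imply $A\indep BB'\given S$. Since $d$-separation is defined one pair of vertices at a time, every distribution with a perfect map satisfies composition.

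\subsection{Smoothness}

We make one regularity assumption.
\begin{enumerate}[label=(A\arabic*)]
\item\label{cond:lip} The factors $f_j^*$ in \eqref{eq:model} are strictly positive and Lipschitz.
\end{enumerate}
It follows that $p^*$ and all its marginals are Lipschitz and lie between two positive constants. The Lipschitz constants need not be known.

\subsection{Priors and posteriors}
\label{sec:priors}

For the conditional densities, \citet{aragam2024} prescribes Dirichlet process mixtures of Gaussians with an inverse Gamma scale, referring to \citet{shen2013} and \citet{norets2017} for their form. We write this prior out on the unit cube as follows. Fix a vertex $j$ and a parent set $S$, and put $m=|S|+1$. Let $\alpha$ be a finite measure on $\R^m$ with a continuous positive density. Draw $F$ from the Dirichlet process with base measure $\alpha$, draw $\sigma$ independently from an inverse Gamma law, and set
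\begin{align}
\label{eq:dp}
q(z)=\int\varphi_\sigma(z-\mu)\,F(d\mu),
\qquad
f(x_j\given x_S)=\frac{q(x_j,x_S)}{\int_0^1q(y,x_S)\,dy}.
\end{align}
The law of $f$ is $\Pi_{j,S}$. It is carried by positive Lipschitz conditional densities. Its hyperparameters may depend on $(j,S)$, but not on $n$. Remark~\ref{rem:variants} covers two variants of this prior.

Given a prior $\pi_n(\gr)\propto e^{-\kappa_n(\gr)}$ on DAGs, the evidence and the posterior odds are
\[
P(X\given\gr)=\prod_{j=1}^d\int\prod_{i=1}^nf\big(X_j^{(i)}\given X^{(i)}_{\pa_\gr(j)}\big)\,\Pi_{j,\pa_\gr(j)}(df),
\qquad
\odds(\grH,\gr)=\frac{\pi_n(\grH)P(X\given\grH)}{\pi_n(\gr)P(X\given\gr)}.
\]

\section{Greedy equivalence search}
\label{sec:ges}

Fix $\lambda>0$, and say that $\grH$ is \emph{preferred} to $\gr$ if $\odds(\grH,\gr)>\lambda$. The algorithm of \citet{aragam2024} starts with $\gr$ equal to the empty graph and runs two phases.
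\begin{itemize}
\item \emph{Forward phase.} While some $\grH\in\nb_+(\gr)$ is preferred to $\gr$, replace $\gr$ by any such $\grH$.
\item \emph{Backward phase.} While some $\grH\in\nb_-(\gr)$ is preferred to $\gr$, replace $\gr$ by any such $\grH$.
\end{itemize}
Each phase terminates because it changes the number of edges monotonically. We denote the output by $\out$. The next lemma is what keeps the backward phase from stopping early.

\begin{lemma}
\label{lem:delete}
If $\gr$ and $\grD$ are DAGs with $\ind(\gr)\subsetneq\ind(\grD)$, then some $\grH\in\nb_-(\gr)$ satisfies $\ind(\grH)\subseteq\ind(\grD)$.
\end{lemma}

The proof takes a topological order of $\gr$, finds the first vertex that is a $\grD$-ancestor of an earlier one, and moves it one place to the left. Unless an edge can be deleted, this move either leaves $\gr$ unchanged or reverses a covered edge.

\section{Bayesian model selection}
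\label{sec:bayes}

\subsection{The evidence}

We compare each factor of the evidence with the corresponding conditional of the sampling density. For data drawn from a positive density $p$, define
\[
R_{j,S}=\int\prod_{i=1}^n\frac{f(X_j^{(i)}\given X_S^{(i)})}{p(X_j^{(i)}\given X_S^{(i)})}\,\Pi_{j,S}(df),
\]
so that
\begin{align}
\label{eq:identity}
\log P(X\given\gr)=\sum_{i=1}^n\log p_\gr(X^{(i)})+\sum_{j=1}^d\log R_{j,\pa_\gr(j)}.
\end{align}
The pair $(X_j,X_S)$ has a true conditional density whether or not $\gr$ is an I-map. Misspecified graphs therefore need no separate treatment.

\begin{prop}
\label{prop:evidence}
Assume \ref{cond:lip} and take $p=p^*$. Then, with $m=|S|+1$,
\[
\E R_{j,S}=1
\qquad\text{and}\qquad
\E|\log R_{j,S}|=O\big(n^{m/(m+2)}(\log n)^{m+1}\big).
\]
In particular, the last sum in \eqref{eq:identity} is $O_P(r_n)$, where $r_n=n^{d/(d+2)}(\log n)^{d+1}$.
\end{prop}

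\subsection{Prior assumptions}

The cost of an edge should exceed the error $r_n$ and be small compared with $n$.
\begin{enumerate}[label=(P)]
\item\label{cond:prior} For every $\gr$ we have $\kappa_n(\gr)=o(n)$, and $\{\kappa_n(\gr)-\kappa_n(\grH)\}/r_n\to\infty$ for every $\grH\in\nb_-(\gr)$.
\end{enumerate}
The simplest example is $\kappa_n(\gr)=n^{(d+1)/(d+3)}|\edg(\gr)|$, where $\edg(\gr)$ is the edge set. This prior factors over the parent sets, so it is structural in the sense of \citet{aragam2024}.

The prior printed in Section~4.2 of that paper is
\begin{align}
\label{eq:form}
\pi_n(\gr)\propto\gamma_\gr\,e^{-\Gamma n\eps_n^2(\gr)},
\end{align}
where $\gamma_\gr,\Gamma>0$ are constants and $\eps_n(\gr)$ is the positive root of
\begin{align}
\label{eq:sum}
\sum_{j=1}^d(d/\eps)^{(s_j+1)/\beta}=n\eps^2,
\qquad s_j=|\pa_\gr(j)|.
\end{align}
Here $\beta$ is the smoothness exponent, equal to $1$ in the Lipschitz case. With this definition, a vertex with many parents makes edges elsewhere in the graph very cheap. The defect disappears if \eqref{eq:sum} is replaced by
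\begin{align}
\label{eq:prod}
\prod_{j=1}^d(d/\eps)^{s_j+1}=n\eps^2.
\end{align}
Indeed, \eqref{eq:prod} gives $n\eps_n^2(\gr)=(d^2n)^{D/(D+2)}$ with $D=d+|\edg(\gr)|$. Hence the prior defined by \eqref{eq:form} and \eqref{eq:prod} satisfies \ref{cond:prior} for all $\gamma_\gr,\Gamma>0$.

\subsection{Model selection consistency}

Let $\Delta(\gr)=\int p^*\log(p^*/p^*_\gr)$. This quantity is nonnegative, and it vanishes exactly when $\gr$ is an I-map of $P^*$.

\begin{cor}
\label{cor:compare}
Assume \ref{cond:lip} and \ref{cond:prior}. Then $\odds(\grH,\gr)\to\infty$ in probability in each of the following cases:
\begin{enumerate}[(i)]
\item $\Delta(\grH)<\Delta(\gr)$;
\item $p^*_\grH=p^*_\gr$ and $\grH\in\nb_-(\gr)$.
\end{enumerate}
\end{cor}

We do not require the posterior odds to be decomposable, or equivalent DAGs to have equal evidence.

\section{Structure consistency}
\label{sec:struct}

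\begin{thm}
\label{thm:main}
Assume \ref{cond:lip}, and let the prior on graphs satisfy \ref{cond:prior}, as does the prior defined by \eqref{eq:form} and \eqref{eq:prod}. If $P^*$ has a perfect map, then for every $\lambda>0$,
\[
\Pr\big(\ind(\out)=\ind(P^*)\big)\to1.
\]
More generally, if $P^*$ satisfies composition, then $\out$ is an inclusion-minimal I-map of $P^*$ with probability tending to one.
\end{thm}

The separation condition (A2) of \citet{aragam2024} is not needed. Composition cannot simply be dropped from the second claim. For example, under the density $1+\frac12\prod_{j=1}^3\cos(\pi x_j)$ the coordinates are pairwise independent, so by Corollary~\ref{cor:compare}(ii) the search stays at the empty graph, which is not an I-map.

The next result shows that the prior on graphs had to be changed.

\begin{prop}
\label{prop:counter}
Let $d=40$. Use the priors of Section~\ref{sec:priors} together with the prior on graphs defined by \eqref{eq:form} and \eqref{eq:sum}, for any $\beta,\Gamma,\gamma_\gr,\lambda>0$. There is a fixed distribution $P^*$ that has a perfect map, satisfies \ref{cond:lip} and condition \textup{(A2)} of \citet{aragam2024}, and has
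\[
\liminf_{n\to\infty}\Pr\big(\ind(\out)=\ind(P^*)\big)=0.
\]
\end{prop}

The value $40$ is chosen for convenience. The failure consists only in keeping superfluous edges: the printed prior has $\kappa_n=o(n)$, and Appendix~\ref{app:main} shows that this suffices for $\out$ to be an I-map with probability tending to one.

\begin{remark}
Another repair is to solve \eqref{eq:sum} separately at each vertex, which gives $\kappa_n(\gr)=\Gamma\sum_j(d^2n)^{(s_j+1)/(s_j+3)}$. Theorem~\ref{thm:main} also holds for this lighter penalty, provided that each $\grH\in\nb_-(\gr)$ is compared with the graph $\gr'\sim\gr$ from which an edge $k\to j$ was deleted. Only case~(ii) of Corollary~\ref{cor:compare} needs checking. With $S=\pa_\grH(j)$ and $m=|S|+1$, the ratio of evidences is $R_{j,S}/R_{j,Sk}$. By Proposition~\ref{prop:evidence}, the denominator is $O_P(1)$ and the logarithm of the numerator is $o_P(n^{(m+1)/(m+3)})$. The log prior odds are positive and of exact order $n^{(m+1)/(m+3)}$, so they dominate.
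\end{remark}

\section{Discussion}

Nonparametric consistency of GES does not depend on posterior contraction. The evidence is bounded above because likelihood ratios have mean one, and bounded below because the prior puts enough mass near each true conditional density. Any other prior with such a mass bound can be used, after adjusting $r_n$. We have not determined the smallest edge cost that gives consistency for all Lipschitz densities. Proposition~\ref{prop:counter} shows that a cost growing as a power of $n$ can still be too small.

\appendix

\section{Proof of Lemma~\ref{lem:delete}}
\label{app:graph}

Ancestors and moral graphs refer to $\grD$ throughout. For $v\notin B$, take the moral graph on $\An(Bv)$, remove $B$, and consider the component containing $v$. Let $\partial(v,B)$ be the set of vertices of $B$ adjacent to that component. By Fact~\ref{fact:basic}(a), a set $S\subseteq B$ $d$-separates $v$ from $B\setminus S$ in $\grD$ if and only if $S\supseteq\partial(v,B)$.

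Suppose that no $\grH$ as in the lemma exists. Then for every $\gr'\sim\gr$ and every topological order of $\gr'$,
\begin{align}
\label{eq:parents}
\pa_{\gr'}(v)=\partial(v,\pre(v))\quad\text{for all }v.
\end{align}
Indeed, Fact~\ref{fact:basic}(b) gives the inclusion $\supseteq$, and it also shows that deleting the edge from any further parent would produce such an $\grH$.

An \emph{inversion} is a pair $(u,v)$ in which $u$ precedes $v$ and $v$ is an ancestor of $u$. We then call $v$ \emph{late}. An order with no inversion is topological for $\grD$, and \eqref{eq:parents} would give $\gr'=\grD$, contrary to $\ind(\gr)\ne\ind(\grD)$. So there is always a late vertex. Choose $\gr'$ and its order to minimize the number of inversions and, subject to that, the position of the first late vertex $j$. Let $k$ be the vertex just before $j$, and put $B=\pre(k)$.

Since $j$ is late and $k$ is not, we have $j\in\An(Bk)$ and $k\notin\An(B)$. Also $k$ is not an ancestor of $j$, since it would then be an ancestor of itself or of a vertex in $B$.

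\emph{If $k\to j$ is an edge of $\gr'$, then it is covered.} Because $\An(Bkj)=\An(Bk)$, the sets $\partial(j,Bk)$ and $\partial(k,B)$ are computed in the same moral graph $\grM$. The vertex $k$ has no child in $\An(Bk)$. Its neighbours in $\grM$ are therefore its parents in $\grD$, and these are pairwise adjacent. Let $W$ be the component of $j$ in $\grM-Bk$. By \eqref{eq:parents}, $k$ has a neighbour $w\in W$, and every other neighbour of $k$ is adjacent to $w$. So the vertices outside $Wk$ that are adjacent to $Wk$ are exactly those of $\partial(j,Bk)\setminus\{k\}$, all of which lie in $B$. Hence $Wk$ is the component of $k$ in $\grM-B$, and $\partial(k,B)=\partial(j,Bk)\setminus\{k\}$. By \eqref{eq:parents}, the edge is covered.

Now swap $k$ and $j$ in the order, and reverse $k\to j$ if it is present. By Fact~\ref{fact:basic}(c), we obtain a topological order of a DAG equivalent to $\gr$. No inversion is created, because $k$ is not an ancestor of $j$. If $j$ is an ancestor of $k$, one inversion disappears. Otherwise $j\in\An(B)$, so $j$ is still late and now stands earlier. Both cases contradict our choice. \qed

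\section{Proof of Proposition~\ref{prop:evidence}}
\label{app:evidence}

For a scale $\tau\in[1/n,1/\log n]$, put $h=\tau/\log n$. For bounded $w$ on $\R^m$, define the lattice mixture
\[
Tw(z)=h^m\sum_{\mu\in h\Z^m}w(\mu)\varphi_\tau(z-\mu).
\]
For $e_\omega(z)=e^{i\omega\cdot z}$ with $\omega$ fixed, Poisson summation gives
\begin{align}
\label{eq:poisson}
Te_\omega=\sum_{k\in\Z^m}e^{-|\tau\omega+2\pi k\log n|^2/2}\,e_{\omega+2\pi k/h}
=e^{-\tau^2|\omega|^2/2}e_\omega+o(1/n),
\end{align}
uniformly in $z$ and $\tau$. In particular $T1=1+o(1/n)$, and in the same way $h^m\sum_\mu\varphi_{2\tau}(z-\mu)\le2$ for large $n$.

\begin{lemma}
\label{lem:mass}
Fix $M$. Let the data be drawn from a density $p$ with $1/M\le p\le M$. Suppose that $w:\R^m\to[0,M]$ satisfies $\|Tw-p_{jS}\|_\infty\le\eta$, where $1/n\le\eta\le1/(4M)$. Then $\E R_{j,S}=1$, and for $n\ge n_0$,
\[
\E|\log R_{j,S}|\le C\,(n\eta^2+h^{-m}\log n).
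\]
The constants $C$ and $n_0$ depend only on $M$ and $\Pi_{j,S}$.
\end{lemma}

\begin{proof}
Multiplying $F$ by a constant does not change $f$ in \eqref{eq:dp}. We may therefore take $F$ to be the Gamma process whose normalization is the Dirichlet process \citep{ferguson1973}. Disjoint sets $U$ then have independent masses $F(U)\sim\mathrm{Gamma}(\alpha(U),1)$.

Let $\mu_1,\ldots,\mu_N$ be the points of $h\Z^m$ in $[-1,2]^m$, so that $N\le Ch^{-m}\le n^{2m}$. Put $\delta=n^{-3m-2}$. Let $U_\ell$ be the cube of side $\delta$ centred at $\mu_\ell$, and let $U_0$ be the complement of these disjoint cubes. Consider the prior event
\[
\mathcal A=\big\{0\le F(U_\ell)-h^mw(\mu_\ell)\le\delta\text{ for }1\le\ell\le N,\quad F(U_0)\le\delta,\quad 0\le\sigma-\tau\le\delta\big\}.
\]
A Gamma density with shape $a\le1$ is at least $a/e$ on $(0,1]$, and $c\delta^m\le\alpha(U_\ell)\le1$. So each of the first $N$ conditions has probability at least $c\delta^{m+1}$. The last two have probabilities at least $c\delta^{\alpha(\R^m)}$ and $c\delta e^{-C/\tau}$. By independence, the prior probability $\Pi(\mathcal A)$ satisfies
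\[
\log\Pi(\mathcal A)\ge-Ch^{-m}\log n.
\]

For $|u|\ge1$ we have $\varphi_\tau(u)\le Ce^{-3/(8\tau^2)}\varphi_{2\tau}(u)$. Hence the lattice points outside $[-1,2]^m$ contribute $o(1/n)$ to $Tw$ on the unit cube. For $\sigma\ge1/n$, the kernel $\varphi_\sigma(z-\mu)$ is at most $n^m$, and its derivatives in $\mu$ and $\sigma$ are bounded by $Cn^{m+1}$. Since $\sum_\ell h^mw(\mu_\ell)\le C$, on $\mathcal A$ we have
\[
\|q-Tw\|_\infty\le(N+1)\delta n^m+C\delta n^{m+1}+o(1/n)\le1/n.
\]
Thus $|q/p_{jS}-1|\le2M\eta\le1/2$. The ratio $f(x_j\given x_S)/p(x_j\given x_S)$ is then $1+O(\eta)$ and at least $1/3$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
\E\log\frac{p(X_j\given X_S)}{f(X_j\given X_S)}\le C\eta^2\quad\text{on }\mathcal A.
\]

Restrict the integral defining $R=R_{j,S}$ to $\mathcal A$, and apply Jensen's inequality under $\Pi(\,\cdot\given\mathcal A)$. This yields $\E\log R\ge\log\Pi(\mathcal A)-Cn\eta^2$. Fubini's theorem gives $\E R=1$, and the lemma follows from $|\log R|\le2R-\log R$.
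\end{proof}

To prove the proposition, let $w$ be $p^*_{jS}$ composed with the nearest-point projection of $\R^m$ onto the cube. This function is positive, bounded and Lipschitz. Since $|u|\varphi_\tau(u)\le C\tau\varphi_{2\tau}(u)$,
\[
|Tw(z)-w(z)\,T1(z)|\le Ch^m\sum_\mu|z-\mu|\,\varphi_\tau(z-\mu)\le C\tau.
\]
So Lemma~\ref{lem:mass} applies with $\eta=C\tau$. Take $\tau=n^{-1/(m+2)}$. \qed

\section{Proofs of Corollary~\ref{cor:compare} and Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
By \eqref{eq:identity} and Proposition~\ref{prop:evidence},
\[
\log\odds(\grH,\gr)=\sum_{i=1}^n\log\frac{p^*_\grH}{p^*_\gr}(X^{(i)})+\kappa_n(\gr)-\kappa_n(\grH)+O_P(r_n).
\]
In case (i), the law of large numbers shows that this is $n\{\Delta(\gr)-\Delta(\grH)\}+o_P(n)$. In case (ii), the sum vanishes and \ref{cond:prior} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
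There are finitely many DAGs. So with probability tending to one, for every pair covered by Corollary~\ref{cor:compare}, $\grH$ is preferred to $\gr$ and $\gr$ is not preferred to $\grH$. We work on this event and assume composition.

Suppose that $\gr$ is not an I-map, and fix a topological order. By Fact~\ref{fact:basic}(b) and composition, there are $j$ and $k\in\pre(j)\setminus\pa_\gr(j)$ such that $X_j$ and $X_k$ are dependent given $X_{\pa_\gr(j)}$. Adding $k\to j$ gives a DAG $\grH\in\nb_+(\gr)$. The difference $\Delta(\gr)-\Delta(\grH)$ is the corresponding conditional mutual information, which is positive. By (i), the forward phase does not stop at $\gr$. It therefore ends at an I-map.

By (i) again, the backward phase never leaves the set of I-maps. So $\out$ is an I-map, and up to this point we have used only $\kappa_n=o(n)$. By (ii), no member of $\nb_-(\out)$ is an I-map. Lemma~\ref{lem:delete} now shows that $\out$ is inclusion-minimal.

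If $P^*$ has a perfect map $\grD$, then composition holds and $\ind(\out)\subseteq\ind(P^*)=\ind(\grD)$. Minimality forces equality.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

Write $U=(X_1,\ldots,X_{17})$, $Y=X_{18}$ and $Z=X_{19}$. Let $\gr^*$ contain every edge $k\to j$ with $k<j$, except $Y\to Z$. We show that the printed prior charges $O(n^{19/40})$ for the missing edge, whereas Lipschitz perturbations within the model $\gr^*$ can produce log evidence of order $n^{1/2}$ in its favour.

\paragraph{Step 1: The equivalence class.}
In $\gr^*$, every other vertex is a common parent or a common child of $Y$ and $Z$, so $U$ is the only set that $d$-separates them. Let $\gr\sim\gr^*$ and fix a topological order of $\gr$. The later of $Y$ and $Z$ is $d$-separated from the earlier by its parents, so its parent set is $U$. Every other vertex has all its predecessors as parents. Hence $\gr$ has the in-degrees of a complete DAG, with $18$ replaced by $17$, and for every positive density $p$,
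\begin{align}
\label{eq:ratio}
\frac{p}{p_\gr}=\frac{p(y,z\given u)}{p(y\given u)\,p(z\given u)}.
\end{align}
Let $E_n$ be the event that $\odds(\grK,\gr)\le\max(\lambda,1/\lambda)$ for some $\gr\sim\gr^*$ and some complete DAG $\grK$. If $\out\sim\gr^*$, then either the forward phase stopped at $\out$, which has a complete neighbour, or the backward phase reached $\out$ from a complete DAG. In both cases $E_n$ occurs.

\paragraph{Step 2: The cost of the edge.}
For $\gr\sim\gr^*$ and complete $\grK$, let $A$ and $A'$ be the respective left sides of \eqref{eq:sum}, and let $\eps$ and $\eps'$ be the roots. For large $n$ we have $\eps\le1$, so $A(\eps)\le A'(\eps)\le A(\eps)+(d/\eps)^{19/\beta}$. As $A'$ is decreasing, $\eps'\ge\eps$. Moreover $(d/\eps)^{40/\beta}\le A(\eps)=n\eps^2\le n$. Therefore
\begin{align}
\label{eq:gap}
n\eps'^2-n\eps^2\le A'(\eps)-A(\eps)\le(d/\eps)^{19/\beta}\le n^{19/40}.
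\end{align}

\paragraph{Step 3: A space of distributions.}
For $L>1$, let $\mathcal P$ be the set of tuples $f=(f_j)$ of conditional densities for $\gr^*$ that are $L$-Lipschitz and at least $1/L$. It is complete in the uniform metric. Write $P_f$ for the associated joint law.

A \emph{cosine polynomial} is a finite linear combination of functions $\prod_i\cos(\pi k_ix_i)$ with integers $k_i$. Extend a bounded conditional density evenly, with period $2$, in each variable. Its Fej\'er means are cosine polynomials that retain its normalization, its bounds and any Lipschitz constant. They converge to it in $L^1$, and uniformly if it is continuous.

For any DAG on binary variables, almost every choice of conditional probability tables makes that DAG a perfect map \citep{meek1995}. Choose such tables for $\gr^*$ with positive entries, and spread the two values of each variable uniformly over the two halves of $[0,1]$. A conditional independence is an identity $p_{ABS}\,p_S=p_{AS}\,p_{BS}$, which passes to uniformly bounded $L^1$ limits. So $\gr^*$ remains a perfect map when the conditional densities are replaced by Fej\'er means of high order. We may thus fix $L$ so large that
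\[
\mathcal P_0=\{f\in\mathcal P:\ind(P_f)=\ind(\gr^*)\}
\]
is nonempty. The same limit argument shows that $\mathcal P_0$ is open in $\mathcal P$.

Call $f\in\mathcal P$ \emph{regular} if each $f_j$ is a cosine polynomial with Lipschitz constant less than $L$ and minimum greater than $1/L$. Regular tuples are dense: take Fej\'er means and mix in a small amount of the uniform density.

\paragraph{Step 4: Random perturbations.}
Fix a regular $f$. On $\R^{17}$, let $\psi(v)=\prod_i\cos(\pi v_i/2)\,1(|v_i|\le1)$. This function is Lipschitz, and $\sum_{k\in\Z^{17}}\psi^2(v-k)=1$. Put $a=n^{-1/8}$, take independent uniform signs $\xi_k$, and set
\[
b_\xi(u)=\theta a\sum_{k\in\Z^{17}}\xi_k\,\psi(u/a-k).
\]
Form $f^\xi$ from $f$ by adding $b_\xi(u)\cos(\pi y)$ to $f_Y$ and $b_\xi(u)\cos(\pi z)$ to $f_Z$. The function $b_\xi$ is $C\theta$-Lipschitz and bounded by $C\theta a$. So for a small fixed $\theta>0$ and large $n$ we have $f^\xi\in\mathcal P$, and $f^\xi\to f$ uniformly in $\xi$.

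Since $\E_\xi b_\xi(u)=0$ and $\E_\xi b_\xi^2(u)=t:=\theta^2n^{-1/4}$, the average $\bar P=\E_\xi P_{f^\xi}$ has density
\[
\bar p=\big\{f_Yf_Z+t\cos(\pi y)\cos(\pi z)\big\}\prod_{j\ne18,19}f_j.
\]
If $u^{(1)},\ldots,u^{(n)}$ are pairwise at least $2a$ apart in the maximum norm, the values $b_\xi(u^{(i)})$ involve disjoint sets of signs. On such samples, $\E_\xi P_{f^\xi}^n$ and $\bar P^n$ have the same density. The law of $U$ is unperturbed and has a bounded density, so the remaining samples have probability $O(n^2a^{17})=o(1)$. Hence
\begin{align}
\label{eq:mix}
\E_\xi P_{f^\xi}^n(E_n)\le\bar P^n(E_n)+o(1).
\end{align}

\paragraph{Step 5: The evidence under $\bar P$.}
Each marginal $\bar p_{jS}$ is a cosine polynomial of bounded degree, and it lies between two positive constants for large $n$. Take $\tau=1/\log n$, and obtain $w$ from $\bar p_{jS}$ by multiplying the coefficient of $\prod_i\cos(\pi k_ix_i)$ by $e^{\pi^2\tau^2|k|^2/2}$. Then $w=\bar p_{jS}+O(\tau^2)$ is positive and bounded on $\R^m$, and $Tw=\bar p_{jS}+o(1/n)$ by \eqref{eq:poisson}. Lemma~\ref{lem:mass}, with $p=\bar p$ and $\eta=1/n$, gives $\E|\log R_{j,S}|\le C(\log n)^{81}$.

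For $\gr\sim\gr^*$ and complete $\grK$, we have $\bar p_\grK=\bar p$, and \eqref{eq:ratio} gives
\[
\log\frac{\bar p_\grK}{\bar p_\gr}=\log\Big(1+\frac{t\cos(\pi y)\cos(\pi z)}{f_Yf_Z}\Big).
\]
This function is bounded in absolute value by $Ct$. By Pinsker's inequality, its mean under $\bar P$ is at least $ct^2$. Combining Chebyshev's inequality with \eqref{eq:identity} and \eqref{eq:gap}, we find that under $\bar P^n$,
\[
\log\odds(\grK,\gr)\ge cn^{1/2}-\Gamma n^{19/40}-O_P(n^{1/4}).
\]
Thus $\bar P^n(E_n)\to0$. By \eqref{eq:mix}, there are signs $\xi=\xi(n)$ with $P_{f^\xi}^n(E_n)\to0$.

\paragraph{Step 6: A single distribution.}
For each $n$, the map $f\mapsto P_f^n(E_n)$ is continuous. So the sets
\[
\mathcal O_N=\{f\in\mathcal P:P_f^n(E_n)<1/N\text{ for some }n\ge N\}
\]
are open. By Steps 4 and 5, the closure of each contains every regular tuple, so they are dense. Baire's theorem gives $f^*\in\mathcal P_0\cap\bigcap_N\mathcal O_N$. The law $P^*=P_{f^*}$ has a perfect map and satisfies \ref{cond:lip}. By Step 1, $\liminf_n\Pr(\out\sim\gr^*)=0$.

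It remains to check (A2). This condition concerns DAGs $\gr$ to which an edge $k\to j$ can be added, giving a DAG $\gr'$, with $X_k$ and $X_j$ dependent given $X_{\pa_\gr(j)}$. It requires the integrated Hellinger distance from $f^*$ to the tuples of conditional densities for $\gr$ to be of larger order than $\eps_n(\gr')$. Such a $\gr$ is not an I-map. If the distance were zero, each $\sqrt{f_j^*}$ would be an $L^2$ limit of functions of $(x_j,x_{\pa_\gr(j)})$, and hence itself such a function. Then $p^*$ would factor over $\gr$, a contradiction. So the distance is a positive constant, while $\eps_n(\gr')\to0$. \qed

\begin{remark}
\label{rem:variants}
Theorem~\ref{thm:main} and Proposition~\ref{prop:counter} both hold for two other readings of the mixture prior.

First, one may put the inverse Gamma law on $\sigma^2$. This adds $C\tau^{-2}$ to the bound of Lemma~\ref{lem:mass}. The extra term matters only for $m=1$ in Proposition~\ref{prop:evidence}, where $\tau=n^{-1/4}$ gives the bound $O(n^{1/2})=O(r_n)$.

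Second, one may condition each $\Pi_{j,S}$ on $f$ being $L'$-Lipschitz, for a sufficiently large constant $L'$. The estimate of $q-Tw$ on $\mathcal A$, applied to $\nabla\varphi_\sigma$, gives $\|\nabla q-\nabla Tw\|_\infty=O(1/n)$, and \eqref{eq:poisson} may be differentiated term by term. In Appendix~\ref{app:evidence}, the bound $|u|\,|\nabla\varphi_\tau(u)|\le C\varphi_{2\tau}(u)$ then shows that $\nabla Tw$ is bounded in terms of $p^*$. In Step~5, $\nabla Tw=\nabla\bar p_{jS}+o(1)$ is eventually bounded in terms of $L$. In both cases $f$ is $L'$-Lipschitz on $\mathcal A$, so conditioning can only increase $\Pi(\mathcal A)$.
\end{remark}

\end{document}
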